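# Global Convergence of Gradient Descent for Linear and Bilinear Recurrent Networks in the Feature-Learning Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing global convergence guarantees for recurrent networks keep the network close to its linearization, constrain the target and project the iterates, or assume that the weights converge. We remove these restrictions for networks whose update is linear in the hidden state. This class includes linear RNNs, bilinear RNNs and weighted automata. For every finite horizon, every smooth Polyak–Łojasiewicz (PL) loss and every initialization scale, we prove that plain gradient descent (GD) on a sufficiently wide network with i.i.d. Gaussian weights converges linearly to a global minimum. The rate does not depend on the width. For a fixed task, the width and the number of iterations are polynomial in the inverse initialization scale. The difficulty is that the conserved imbalance of a recurrent network is indefinite and does not bound the weights. We show that it nevertheless implies a local PL inequality. The constant in this inequality depends on the degree of the trained weights as polynomials in the initial ones. The same inequality limits how fast this degree can grow, which gives a uniform bound along the trajectory.

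## 1 Introduction

Recurrent networks with a linear state update are a basic model for sequences. They include linear dynamical systems and, when the transition matrix depends on the input, second-order RNNs and weighted automata (Rabusseau et al., 2019). Their training loss is nonconvex and has non-optimal critical points. Whether GD from a standard random initialization reaches a global minimum is known only in restricted settings (see Table 1).

**Guarantees for wide recurrent networks are confined to the lazy regime.** Allen-Zhu et al. (2019), Emami et al. (2021) and Wang et al. (2022) use scalings in which a wide network stays close to its linearization at initialization. Such a network does not learn its features (Chizat et al., 2019). The maximal update scaling (Yang & Hu, 2021) lets the hidden states change by a constant amount at every width. To our knowledge, global convergence in this scaling has been open even for the linear RNN
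$$s_j=As_{j-1}+Bx_j,\qquad y_j=Cs_j .$$

**The arguments for shallow linear networks do not survive weight sharing.** For the two-layer model $CB$, the imbalance $BB^\top-C^\top C$ is nearly conserved. Its eigenvalues bound the singular values of the weights from below, and this gives a PL inequality along the trajectory (Xu et al., 2023; 2025). For a recurrent network the conserved matrix also contains $AA^\top-A^\top A$. At a Gaussian initialization this term has many eigenvalues of both signs. Moreover, the matrix that must stay well conditioned is $[B,AB,A^2B,\dots]$, and it depends on the trained matrix $A$.

**Table 1: Comparison with prior work**

| Work | Model | Regime | Main restriction |
|---|---|---|---|
| Hardt et al. (2018) | Linear RNN | Canonical form | Conditions on the poles, projection |
| Emami et al. (2021); Wang et al. (2022) | Linear RNN | Lazy | Nearly constant kernel |
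| Agazzi et al. (2023) | Elman RNN | Mean field | Convergence is assumed |
| Xu et al. (2025); Zhang & Peyré (2026) | $CB$ | Feature learning | No recurrence |
| Chizat et al. (2024) | $CAB$ | Feature learning | No recurrence, one output, infinite-width flow |
| This work | Linear and bilinear RNN | Feature learning | Finite horizon, large width |

### 1.1 Main Contribution

We prove that GD converges globally and linearly for these networks when all weights are trained with a common constant step size.

- We identify a *memory inequality*, which says that the final hidden state stably determines the inputs and the earlier states. It implies a local PL inequality (Theorem 3.1).
- We show that near-conservation of the imbalance implies the memory inequality (Lemma 3.1). The constant is linear in the degree of the trained weights as polynomials in the initial weights.
- We show that the logarithm of this constant can increase only in proportion to the decrease of the square root of the loss. This gives linear convergence at finite width, without assuming that the weights stay bounded (Theorem 3.2).

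### 1.2 Related work

Several papers describe recurrent networks outside the lazy regime. Schuessler et al. (2020) and Bordelon et al. (2025) analyze particular tasks, and Proca et al. (2025) use aligned initial conditions. Cohen-Karlik et al. (2023) study extrapolation by linear RNNs under the hypothesis that training reaches zero loss. Agazzi et al. (2023) prove that limits of a mean-field dynamics are optimal when they exist. None of these gives unconditional convergence for general data.

For feedforward linear networks, conservation of the imbalance appears in Arora et al. (2018) and Du et al. (2018). Its state-space form is known from norm balancing of realizations (Helmke & Moore, 1994). Xu et al. (2023; 2025) control its drift under GD by an induction that uses the convergence being proved, and our proof has an induction of this kind. Chizat et al. (2024) represent wide linear networks by deterministic operators on a sequence space. Our model space is of the same type.

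Three other ingredients have earlier sources. We use Gaussian conditioning (Bayati & Montanari, 2011; Bolthausen, 2014) with a Gram–Schmidt decomposition similar to that of Li & Wei (2022). We use the Haagerup–Bożejko inequality of free probability (Haagerup, 1979; see Biane & Speicher, 1998). Finally, Lemma 3.1 is a quantitative relative of a principle in noncommutative geometry: a sum of commutators determines the symplectic form (Kontsevich, 1993; Crawley-Boevey et al., 2007).

**Notation.** The operator, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For a vector or a family of matrices, $\|\cdot\|$ is the Euclidean norm of all entries. The empty word is $\emptyset$ and the length of a word $w$ is $|w|$. For $w=a_1\cdots a_r$ we write $A_w=A_{a_1}\cdots A_{a_r}$. Absolute constants $C_0$ may change from line to line.

## 2 Preliminaries

Fix $k,T\ge1$, and let $\mathcal W$ be the set of words of length at most $T$ over $[k]$. A network of width $h$ is a tuple $\theta=(A_1,\dots,A_k,B,C)$ with $A_a\in\mathbb R^{h\times h}$, $B\in\mathbb R^{h\times n}$ and $C\in\mathbb R^{m\times h}$. We consider
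$$\min_{F\in(\mathbb R^{m\times n})^{\mathcal W}}\ \ell(F),\tag{Problem 1}$$
$$\min_\theta\ L(\theta)=\ell(F(\theta)),\qquad F_w(\theta)=CA_wB.\tag{Problem 2}$$

To see what Problem 2 covers, take arbitrary fixed functions $\phi_0,\dots,\phi_k$ and the recurrence
$$s_0=0,\qquad s_j=\Big(\phi_0(x_j)I+\sum_{a=1}^k\phi_a(x_j)A_a\Big)s_{j-1}+Bx_j,\qquad y_j=Cs_j .$$
On sequences of length at most $T+1$, each output is linear in $F(\theta)$. The choice $k=1$, $\phi_0=0$, $\phi_1=1$ is the linear RNN. Linear $\phi_a$ give bilinear RNNs, and indicator functions of letters give weighted automata. The last two models are nonlinear in their inputs.

### 2.1 Convergence rate of GD for Problem 1

**Assumption 2.1.** The loss $\ell$ is nonnegative and has a $K$-Lipschitz gradient. It satisfies $\|\nabla\ell\|^2\ge2\mu\ell$ for some $0<\mu\le K$.

The squared loss on any finite data set satisfies this assumption after its minimum is subtracted. The labels need not come from a recurrent network. Under the assumption, GD on Problem 1 with step size $\eta\le1/K$ contracts the loss by $1-\eta\mu$ at each step (Polyak, 1963).

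### 2.2 Challenges in the analysis of Problem 2

We study the iteration $\theta(t+1)=\theta(t)-\eta\nabla L(\theta(t))$ and write $L(t)=L(\theta(t))$.

**Assumption 2.2.** All initial entries are independent. Those of $A_a(0)$ have law $\mathcal N(0,1/h)$. Those of $B(0)$ and $C(0)$ have law $\mathcal N(0,\sigma^2/h)$, where $\sigma>0$.

For fixed $\sigma$, this is equivalent to the maximal update scaling. Any other recurrent variance $g^2/h$ with $g>0$ reduces to it. Indeed, the substitution $\theta=g\theta'$ replaces $(\sigma,\eta)$ by $(\sigma/g,\eta/g^2)$. It replaces $\ell$ by $\ell((g^{|w|+2}F_w)_w)$, which again satisfies Assumption 2.1.

**Proposition 2.1 (Training cannot stay near the initialization).** Suppose that $\ell(0)>0$ and
$$\|A_a(0)\|_2\le3\ \text{ for all }a,\qquad \|B(0)\|_2,\ \|C(0)\|_2\le3\sigma.\tag{1}$$
There is $r>0$, independent of $\sigma$ and $h$, such that for $\sigma\le r$ we have $L\ge\ell(0)/2$ within distance $r$ of $\theta(0)$. There is also a critical point with loss $\ell(0)$ within distance $3\sigma\sqrt{n+m}$ of $\theta(0)$.

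The proof is in Appendix B. For small $\sigma$, it follows that no ball centered at $\theta(0)$ can both contain a minimizer and support a PL inequality.

**The imbalance.** Gradient flow conserves
$$D(\theta)=\sum_a\big(A_aA_a^\top-A_a^\top A_a\big)+BB^\top-C^\top C.\tag{2}$$
Bounds on $D$ and $L$ do not bound the weights. For example, $D=0$ and $F=0$ whenever $B=C=0$ and all $A_a$ are symmetric.

## 3 Convergence of GD for Problem 2

In §3.1 we reduce the local PL inequality to a property of the hidden states. We state the main theorem in §3.2 and outline its proof in §3.3.

### 3.1 Local PL inequality for recurrent networks

Put $X_w=A_wB$ and $Y_w=(CA_w)^\top$. Given inputs $x=(x_w)_{w\in\mathcal W}$ in $\mathbb R^n$, define the states $s_z=\sum_wX_wx_{zw}$. Here and below, terms indexed by words longer than $T$ are zero. The family $(X_w)$ satisfies the *memory inequality* $\mathrm{Mem}(\nu)$ if
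$$\sum_z\|x_z\|^2+\sum_{z\ne\emptyset}\|s_z\|^2\le\nu\,\|s_\emptyset\|^2\qquad\text{for all }x.\tag{3}$$
For a linear RNN, $x$ is an input sequence, $s_\emptyset$ is the final state, and the other $s_z$ are the earlier states. The definition makes sense for any family of maps from $\mathbb R^n$ to a Hilbert space.

Define $\hat X_w:\mathbb R^n\to(\mathbb R^h)^k\oplus\mathbb R^n$ as follows. The map $\hat X_\emptyset$ is the identity placed in the last block, and $\hat X_{aw}$ is $X_w$ placed in block $a$. Define $\hat Y_w:\mathbb R^m\to(\mathbb R^h)^k\oplus\mathbb R^m$ in the same way, with $\hat Y_{wa}$ equal to $Y_w$ in block $a$. With $E=\nabla\ell(F(\theta))$, the chain rule gives
$$\begin{aligned}
[\nabla_{A_1}L,\dots,\nabla_{A_k}L,\nabla_BL]&=\sum_{w,v}Y_wE_{wv}\hat X_v^\top,\\
[(\nabla_{A_1}L)^\top,\dots,(\nabla_{A_k}L)^\top,(\nabla_CL)^\top]&=\sum_{u,w}X_wE_{uw}^\top\hat Y_u^\top .
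\end{aligned}\tag{4}$$
Finally, let $M=(M_z)_{z\in\mathcal W}$, where
$$M_z=\sum_{u,v}\hat Y_uE_{uzv}\hat X_v^\top .$$

**Theorem 3.1 (Local PL inequality).** If $\mathrm{Mem}(\nu)$ holds at $\theta$, then
$$2\mu L(\theta)\le\|E\|^2\le\|M\|^2\le\nu\,\|\nabla L(\theta)\|^2.\tag{5}$$

The proof is in Appendix B. The outer terms give the PL inequality. The bound on $\|M\|$ is also needed, because $\|M\|$ controls how fast $\nu$ grows.

### 3.2 Linear convergence of Problem 2 with GD

Define
$$\Gamma=1+26\,(T+1)^{5/2}\sqrt{\ell(0)/\mu},\qquad
\rho=\max\{k,\ m,\ n,\ T,\ K/\mu,\ \sigma,\ 1/\sigma,\ e^{\Gamma}\}.$$

**Theorem 3.2 (Linear convergence of GD).** There is an absolute constant $c$ with the following property. Let Assumptions 2.1 and 2.2 hold, let $\delta\in(0,1)$, and suppose that
$$0<\eta K\le\rho^{-cT},\qquad h\ge(\eta K)^{-9}\ln(2/\delta).$$
Set
$$\lambda=\frac{e^{-\Gamma}}{c\,(\sigma^{-2}+T^2\ln\rho)} .$$
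Then, with probability at least $1-\delta$, every iterate satisfies $\mathrm{Mem}(1/\lambda)$, the iterates converge to a global minimizer, and
$$L(t+1)\le(1-\eta\mu\lambda)\,L(t)\qquad\text{for all }t\ge0.$$

The proof is in Appendix E. We make the following remarks.

**Dependence on the width.** Neither $\lambda$ nor the upper bound on $\eta$ depends on $h$. For a fixed task, scale and admissible step size, all sufficiently wide networks obey the same rate bound. No relation between $\sigma$ and the size of the target is required.

**Dependence on the initialization scale.** The constant $\Gamma$ does not involve $\sigma$. For a fixed task and $\sigma\to0$, the inverse step size and the width can therefore be polynomial in $1/\sigma$, and $\lambda$ has order $\sigma^2$. This order is optimal for a bound that holds at every step, since (1) and (4) give $\|\nabla L(0)\|^2=O(\sigma^2)L(0)$.

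**Dependence on the task.** The bounds are exponential in $\Gamma$ and $T$, and we do not know whether this is necessary. The exponential dependence on $\Gamma$ disappears if the recurrent matrices use the smaller step size $\eta/\Gamma$. After $B$ and $C$ are divided by $\sqrt\Gamma$, that method is plain GD with step size $\eta/\Gamma$, scale $\sigma/\sqrt\Gamma$ and loss $\ell(\Gamma\,\cdot)$. The new value of $\Gamma$ is at most $2$. For fixed $T$, all requirements are then polynomial in $k$, $m$, $n$, $K/\mu$, $\ell(0)/\mu$ and $\sigma^{\pm1}$.

### 3.3 Proof Sketch

We compare the network with a deterministic one. Let $\Sigma=\{a,\bar a:a\in[k]\}$, with $\bar{\bar a}=a$, and write $A_{\bar a}=A_a^\top$. Let $\mathcal F$ be the real Hilbert space with an orthonormal basis $e_\omega$ indexed by all finite words over $\Sigma$. Set
$$S_\alpha e_\omega=e_{\alpha\omega},\qquad Z_\alpha=S_\alpha+S_{\bar\alpha}^*\qquad(\alpha\in\Sigma).$$
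Thus $Z_{\bar\alpha}=Z_\alpha^*$ and $\|Z_\alpha\|_2\le2$. These operators also act on $\mathcal H=\mathcal F\otimes\mathbb R^{n+m}$, which has the basis $e_{\omega,i}$. Let $\Lambda e_{\omega,i}=|\omega|e_{\omega,i}$, and let $\Pi_N$ be the projection onto words of length at most $N$.

The reference network $\theta^\circ$ has state space $\mathcal H$ and is given by
$$A_a^\circ=Z_a,\qquad B^\circ e_i=\sigma e_{\emptyset,i},\qquad (C^\circ)^*e_i=\sigma e_{\emptyset,n+i}.$$
Define a linear map $\iota$ from the finitely supported vectors of $\mathcal H$ to $\mathbb R^h$. It sends $e_{\emptyset,i}$ to column $i$ of $\sigma^{-1}[B(0),C(0)^\top]$, and it is extended by the recursion $\iota S_\alpha=A_\alpha(0)\iota-\iota S_{\bar\alpha}^*$. Equivalently,
$$\iota Z_\alpha=A_\alpha(0)\,\iota.\tag{6}$$
Word length in $\mathcal H$ thus corresponds to polynomial degree in the initial recurrent matrices.

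**Step one: the imbalance implies memory.** Call a network on $\mathcal H$ *$N$-local* if $A_a-Z_a=\Pi_N(A_a-Z_a)\Pi_N$ for all $a$, $B=\Pi_NB$ and $C=C\Pi_N$.

**Lemma 3.1.** Let $\theta$ be $N$-local and put $\chi=(N+T+2)^2\max\{1,1/\sigma\}$. If $\chi^2\|D(\theta)-D(\theta^\circ)\|_*\le1/2$, then $\theta$ satisfies $\mathrm{Mem}\big(2(\sigma^{-2}+N+T)\big)$.

**Step two: lifting the trajectory.** Let $V_0=\operatorname{span}\{e_{\emptyset,i}\}$. A *query sequence* chooses $\alpha_j\in\Sigma$ and $u_j\in V_{j-1}$ for $j=1,\dots,d$, and sets $V_j=V_{j-1}+\operatorname{span}\{Z_{\alpha_j}u_j\}$. Each choice may be a measurable function of $\iota|_{V_0}$ and of the earlier answers $\iota Z_{\alpha_l}u_l$.

**Lemma 3.2.** Let $\zeta,\delta\in(0,1)$ and $h\ge C_0(d+n+m)^6\zeta^{-2}\ln(2/\delta)$. For any query sequence, with probability at least $1-\delta$,
$$(1-\zeta)\|u\|\le\|\iota u\|\le(1+\zeta)\|u\|\qquad\text{for all }u\in V_d.$$

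We apply this to the following lift of GD. Start from $\mathsf P(0)=[0,\dots,0,B^\circ]$ and $\mathsf Q(0)=[0,\dots,0,(C^\circ)^*]$. These are maps into $\mathcal H$ from $(\mathbb R^h)^k\oplus\mathbb R^n$ and $(\mathbb R^h)^k\oplus\mathbb R^m$. Using the actual matrices $\hat X,\hat Y,E$ at time $t$, set
$$\mathsf X_w=\sum_{w=zv}Z_z\mathsf P\hat X_v,\qquad \mathsf Y_w=\sum_{w=uz}Z_z^*\mathsf Q\hat Y_u,\tag{7}$$
$$\begin{aligned}
\mathsf P(t+1)&=\mathsf P-\eta\sum_{w,v}\mathsf Y_wE_{wv}\hat X_v^\top=\mathsf P-\eta\sum_zZ_z^*\mathsf QM_z,\\
\mathsf Q(t+1)&=\mathsf Q-\eta\sum_{u,w}\mathsf X_wE_{uw}^\top\hat Y_u^\top=\mathsf Q-\eta\sum_zZ_z\mathsf PM_z^\top .
\end{aligned}\tag{8}$$

**Lemma 3.3.** At all times, $\iota\mathsf X_w=X_w$ and $\iota\mathsf Y_w=Y_w$. With $\kappa=3(T+1)^{5/2}$,
$$\max\big\{\|e^{\Lambda/T}\mathsf P(t)\|_F,\ \|e^{\Lambda/T}\mathsf Q(t)\|_F\big\}\le\sigma\sqrt{n+m}\,\exp\Big(\frac\kappa T\sum_{j<t}\eta\|M(j)\|\Big).$$

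**Step three: bounding the growth of the degree.** By Lemma 3.3, the effective degree grows by at most $\kappa\eta\|M\|$ per step. Lemma 3.1 then gives memory constants $\nu_t$ with $\nu_{t+1}-\nu_t=3\kappa\eta\|M(t)\|$. By (5), the same step decreases $\sqrt L$ by at least $\sqrt{\mu/8}\,\eta\|M(t)\|/\nu_t$. Hence
$$\ln\nu_t+3\kappa\sqrt{8L(t)/\mu}$$
is nonincreasing. This bounds $\nu_t$, and with it the length of the trajectory and the drift of the imbalance.

## 4 Conclusion

We proved that GD trains wide linear and bilinear recurrent networks to global optimality from Gaussian initialization in the feature-learning regime. The conserved imbalance keeps the hidden state informative about the inputs, and the decrease of the loss limits how much this property can deteriorate. It remains open whether the dependence on the horizon can be made polynomial. The proof also does not cover nonlinear activations of the state, for which (2) is no longer conserved.

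## A Preliminary lemmas

For $\omega=\alpha_1\cdots\alpha_r$, put $\bar\omega=\bar\alpha_r\cdots\bar\alpha_1$ and $S_\omega=S_{\alpha_1}\cdots S_{\alpha_r}$. Define the Wick operators
$$U_\omega=\sum_{\omega=\omega'\omega''}S_{\omega'}\big(S_{\overline{\omega''}}\big)^* .$$

**Lemma A.1 (Wick operators).**

1. If $\omega=\bar\alpha\omega'$, then $U_{\alpha\omega}=Z_\alpha U_\omega-U_{\omega'}$. Otherwise $U_{\alpha\omega}=Z_\alpha U_\omega$. In particular, each $U_\omega$ is a polynomial in the $Z_\alpha$, and $U_w=Z_w$ for words $w$ over $[k]$.
2. We have $U_\omega^*=U_{\bar\omega}$ and $U_\omega^*e_\emptyset=e_{\bar\omega}$.
3. Let $P$ have finitely many finitely supported columns, let $M_\omega$ be matrices, and let $\gamma\ge0$. Then
$$\Big\|e^{\gamma\Lambda}\sum_{|\omega|=r}U_\omega PM_\omega\Big\|_F\le(r+1)e^{\gamma r}\,\|e^{\gamma\Lambda}P\|_F\Big(\sum_{|\omega|=r}\|M_\omega\|_F^2\Big)^{1/2}.$$
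In particular, $\|\sum_{|\omega|=r}x_\omega U_\omega\|_2\le(r+1)\|x\|$ for scalars $x_\omega$.

*Proof.* Parts 1 and 2 follow from the definition and the relations $S_\alpha^*S_{\alpha'}=\mathbf 1_{\alpha=\alpha'}I$ and $S_\alpha^*e_\emptyset=0$.

For part 3, fix the length $j$ of $\omega'$. The $S_{\omega'}$ are then isometries with orthogonal ranges. The corresponding part of the sum, for $\gamma=0$, has squared norm
$$\sum_{\omega'}\Big\|\sum_{\omega''}(S_{\overline{\omega''}})^*PM_{\omega'\omega''}\Big\|_F^2
\le\sum_{\omega''}\|(S_{\overline{\omega''}})^*P\|_F^2\ \sum_\omega\|M_\omega\|_F^2
\le\|P\|_F^2\sum_\omega\|M_\omega\|_F^2 .$$
For $\gamma>0$, moving $e^{\gamma\Lambda}$ next to $P$ produces the factor $e^{\gamma(2j-r)}\le e^{\gamma r}$. Sum over $j=0,\dots,r$. ∎

**Lemma A.2 (Invertibility).** Let $R$ be a finite square matrix whose entries are polynomials in the $Z_\alpha$. If $R$ is bounded below, then it is invertible.

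*Proof.* Complexify $\mathcal F$. The real and imaginary parts of the $Z_a$ form a free semicircular family. The state $\tau(x)=\langle e_\emptyset,xe_\emptyset\rangle$ is a faithful trace on the von Neumann algebra that they generate (Voiculescu et al., 1992, §2.6). Hence $\operatorname{tr}\otimes\tau$ is a faithful trace on matrices over this algebra. The operator $O=R(R^*R)^{-1/2}$ is such a matrix, and $O^*O=I$. So $I-OO^*$ is positive and has trace zero, and therefore vanishes. ∎

We also use three standard Gaussian facts. For the first two see Davidson & Szarek (2001), and for the third see Bayati & Montanari (2011).

- **(G1)** An $h\times p$ matrix with i.i.d. $\mathcal N(0,1/h)$ entries and $p\le h$ has norm at most $3$, except with probability $e^{-h/2}$.
- **(G2)** If $g\sim\mathcal N(0,I/h)$ and $H$ is an orthogonal projection of rank $p$, then $\big|\|Hg\|-\sqrt{p/h}\big|\le(1+x)/\sqrt h$, except with probability $2e^{-x^2/2}$.
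- **(G3)** Suppose that independent matrices with i.i.d. centered Gaussian entries are observed through adaptively chosen products $Aq$ and $A^\top q'$. Conditionally on the observations, the block of $A$ between the orthogonal complements of the vectors $q$ and of the vectors $q'$ has its original Gaussian law.

## B Proofs of Proposition 2.1 and Theorem 3.1

*Proof of Proposition 2.1.* Suppose that $\sigma\le r\le1$ and $\|\theta-\theta(0)\|\le r$. Then $\|F_w(\theta)\|_F\le16\sqrt n\,4^Tr^2$ for all $w$. The first claim follows from the continuity of $\ell$. For the second, take $(A_1(0),\dots,A_k(0),0,0)$, which is critical by (4). ∎

*Proof of Theorem 3.1.* The first inequality is Assumption 2.1. The second holds because $E_z$ is the last diagonal block of $M_z$.

For the third, put $x_w=\sum_uE_{uw}^\top\hat Y_u^\top$. Apply (3) to each column of this family and add the results. The matrix $M_z^\top=\sum_v\hat X_vx_{zv}$ has the blocks $s_{z1},\dots,s_{zk}$ and $x_z$. So the left side of (3) becomes $\|M\|^2$. By (4), $s_\emptyset$ consists of the transposed gradients with respect to the $A_a$ and $C$. Hence $\|s_\emptyset\|_F\le\|\nabla L\|$. ∎

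## C Proof of Lemma 3.1

Put $N'=N+T$. Every $X_w$ has its range in $\Pi_{N'}\mathcal H$. Let $\mathcal X$ be the Hilbert space of families $\xi(\omega,i)\in\mathcal F$, indexed by $|\omega|\le N'+1$ and $i\in[n+m]$. We identify $\xi$ with the finite-rank operator $\mathcal H\to\mathcal F$ that sends $e_{\omega,i}$ to $\xi(\omega,i)$ and vanishes on longer words.

Define $\mathcal T_\theta:\mathcal X\to\mathcal X$ by
$$(\mathcal T_\theta\xi)(\emptyset,i)=\xi\,[B,C^*]\,e_i,\qquad
(\mathcal T_\theta\xi)(\alpha\omega,i)=(\xi A_\alpha-Z_\alpha\xi)\,e_{\omega,i}\quad(|\omega|\le N').$$
This is a finite square matrix of polynomials in the $Z_\alpha$. Write $\mathcal T_\circ=\mathcal T_{\theta^\circ}$. Let $J$ act as $+1$ on the coordinates $(\emptyset,i)$ with $i\le n$ and on the coordinates $(a\omega,i)$ with $a\in[k]$. Let it act as $-1$ on all other coordinates.

**Step one: the imbalance determines an indefinite quadratic form.** We have
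$$\langle\mathcal T_\theta\xi,J\mathcal T_\theta\xi\rangle=\|\xi B\|_F^2-\|\xi C^*\|_F^2+\sum_a\Big(\|(\xi A_a-Z_a\xi)\Pi_{N'}\|_F^2-\|(\xi A_a^*-Z_a^*\xi)\Pi_{N'}\|_F^2\Big).$$
By locality, $(\xi A_\alpha-Z_\alpha\xi)(I-\Pi_{N'})$ is the same for $\theta$ and $\theta^\circ$. We may therefore drop $\Pi_{N'}$ when we subtract the two forms. The cross terms then cancel, because $\operatorname{tr}(A_a^*\xi^*Z_a\xi)=\operatorname{tr}(A_a\xi^*Z_a^*\xi)$. This leaves
$$\langle\mathcal T_\theta\xi,J\mathcal T_\theta\xi\rangle-\langle\mathcal T_\circ\xi,J\mathcal T_\circ\xi\rangle=\operatorname{tr}\big(\xi\,(D(\theta)-D(\theta^\circ))\,\xi^*\big).\tag{9}$$

**Step two: inverting $\mathcal T_\circ$.** The equation $\mathcal T_\circ\xi=\psi$ is the recursion
$$\xi(\emptyset,i)=\sigma^{-1}\psi(\emptyset,i),\qquad
\xi(\alpha\omega,i)=\psi(\alpha\omega,i)+Z_\alpha\xi(\omega,i)-\xi S_{\bar\alpha}^*e_{\omega,i}.$$
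Put $\pi_\emptyset=\sigma^{-1}$ and $\pi_\omega=1$ for $\omega\ne\emptyset$. By Lemma A.1(1), the unique solution is
$$\xi(\omega,i)=\sum_{\omega=\omega'\omega''}\pi_{\omega''}U_{\omega'}\psi(\omega'',i).\tag{10}$$
For $f\in\Pi_{N'+1}\mathcal H$, Lemma A.1(3) and the Cauchy–Schwarz inequality give
$$\|\xi f\|\le\sum_{r=0}^{N'+1}(r+1)\sum_{\omega'',i}\Big(\sum_{|\omega'|=r}f(\omega'\omega'',i)^2\Big)^{1/2}\pi_{\omega''}\|\psi(\omega'',i)\|\le\chi\|f\|\,\|\psi\|.$$
Thus $\|\xi\|_2\le\chi\|\psi\|$.

Put $R=\mathcal T_\theta\mathcal T_\circ^{-1}$. By (9) and the hypothesis, $\|R^*JR-J\|_2\le1/2$. So $R^*JR$ has an inverse of norm at most $2$. In particular $R$ is bounded below, and it is invertible by Lemma A.2. Therefore
$$J=R\,(R^*JR)^{-1}R^*.\tag{11}$$

**Step three: evaluating one functional in two ways.** Fix inputs $x$ with states $s_z$, and let $\varphi(\xi)=\langle e_\emptyset,\xi s_\emptyset\rangle$. Telescoping gives
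$$\xi X_w=Z_w\,\xi B+\sum_{w=zav}Z_z\,(\xi A_a-Z_a\xi)\,X_v .$$
Hence $\varphi(\xi)=\langle p,\mathcal T_\theta\xi\rangle$ for the following $p\in\mathcal X$:

- the block paired with $\xi B$ is $\sum_z(Z_z^*e_\emptyset)\,x_z^\top$;
- the block paired with $\xi A_a-Z_a\xi$ is $\sum_z(Z_z^*e_\emptyset)\,s_{za}^*$;
- all blocks on which $J=-1$ are zero.

The vectors $Z_z^*e_\emptyset$ are orthonormal, so
$$\langle p,Jp\rangle=\sum_z\|x_z\|^2+\sum_{z\ne\emptyset}\|s_z\|^2 .$$

We also have $\varphi(\xi)=\langle q,\mathcal T_\circ\xi\rangle$ with $q=R^*p$. By (10),
$$q(\omega'',i)=\pi_{\omega''}\sum_{\omega'}s_\emptyset(\omega'\omega'',i)\,U_{\omega'}^*e_\emptyset .$$
A word $\omega$ has one empty suffix and $|\omega|$ nonempty suffixes. Lemma A.1(2) therefore gives
$$\|q\|^2=\sum_{\omega,i}(\sigma^{-2}+|\omega|)\,s_\emptyset(\omega,i)^2\le(\sigma^{-2}+N')\,\|s_\emptyset\|^2 .$$
By (11), $\langle p,Jp\rangle=\langle q,(R^*JR)^{-1}q\rangle\le2\|q\|^2$. This proves the lemma. ∎

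## D Proof of Lemma 3.2

In this appendix $A_\alpha$ means $A_\alpha(0)$, and $d_0=d+n+m$. Let
$$V_j^\alpha=\operatorname{span}\{u_l:l\le j,\ \alpha_l=\alpha\}\subseteq V_{j-1}.$$
By induction on $j$, there is an orthogonal decomposition
$$V_j=V_0\oplus\bigoplus_\alpha S_\alpha V_j^\alpha.\tag{12}$$
Indeed, (12) at step $j-1$ shows that $S_{\bar\alpha_j}^*u_j\in V_{j-1}$. Adding $Z_{\alpha_j}u_j$ is then the same as adding $S_{\alpha_j}u_j$.

**Step one: each new answer has one fresh direction.** Apply Gram–Schmidt to the Gaussian vectors $\iota e_{\emptyset,i}$. Call the results $r_{0,i}$, and put $y_{0,i}=\iota e_{\emptyset,i}-r_{0,i}$.

Consider query $j$, with $\alpha=\alpha_j$. If $\iota u_j\in\iota V_{j-1}^\alpha$, its answer is already known, and we omit $j$ from the sums below. Otherwise, let $q_j$ be the normalized component of $\iota u_j$ orthogonal to $\iota V_{j-1}^\alpha$. Let $H_j$ be the orthogonal projection onto $\iota V_{j-1}^{\bar\alpha}\subseteq\iota V_{j-1}$. By (G3),
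$$(I-H_j)A_\alpha q_j=(I-H_j)g_j,$$
where $g_j\sim\mathcal N(0,I/h)$ is independent of the past, on an enlarged probability space. Let $r_j$ be the normalized component of $g_j$ orthogonal to $\iota V_{j-1}$, and put $y_j=(I-H_j)g_j-r_j$. Then
$$A_\alpha q_j=H_jA_\alpha q_j+r_j+y_j.\tag{13}$$

All the vectors $r$ are orthonormal. We have $\dim\iota V_{j-1}\le d_0$. Applying (G2) to the components of $g_j$ in this space and orthogonal to it, and taking a union bound, we get
$$\upsilon:=\Big(\sum_i\|y_{0,i}\|^2+\sum_j\|y_j\|^2\Big)^{1/2}\le C_0d_0\sqrt{\ln(2/\delta)/h}$$
with probability at least $1-\delta$. The rest of the proof is deterministic.

**Step two: the matrices act approximately as shifts.** Put $\hat S_\alpha=\sum_{j:\alpha_j=\alpha}r_jq_j^\top$. These are partial isometries with initial spaces $\iota V_d^\alpha$. Their ranges are orthogonal to each other and to $\iota V_0$.

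Let $\alpha_j=\alpha$ and $\alpha_l=\bar\alpha$. If $l<j$, the range of $H_l$ is orthogonal to $q_j$, so (13) gives $\langle q_l,A_\alpha q_j\rangle=\langle r_l+y_l,q_j\rangle$. If $l>j$, then $\langle r_l,q_j\rangle=0$. Substituting into (13) gives
$$A_\alpha=\hat S_\alpha+\hat S_{\bar\alpha}^\top+\mathcal E_\alpha\ \text{ on }\iota V_d^\alpha,\qquad
\mathcal E_\alpha q_j=y_j+\sum_{l<j,\ \alpha_l=\bar\alpha}\langle y_l,q_j\rangle q_l .\tag{14}$$
By Bessel's inequality, $(\sum_\alpha\|\mathcal E_\alpha\|_F^2)^{1/2}\le2\upsilon$.

**Step three: the errors accumulate additively.** On $V_d$, define
$$\tilde\iota=\sum_ir_{0,i}\,e_{\emptyset,i}^*+\sum_\alpha\hat S_\alpha\,\iota\,S_\alpha^*,\qquad \Psi=\iota-\tilde\iota .$$
Let $\psi_j=\|\Psi|_{V_j}\|_F$, and let $\zeta_j$ be the largest value of $\big|\|\iota u\|-1\big|$ over unit vectors $u\in V_j$. Then $\zeta_0\le\psi_0\le\upsilon$.

For $u\in V_j$ we have $S_\alpha^*u\in V_j^\alpha\subseteq V_{j-1}$ and
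$$\|\tilde\iota u\|^2=\|\Pi_0u\|^2+\sum_\alpha\|\iota S_\alpha^*u\|^2.$$
Hence $\zeta_j\le\zeta_{j-1}+\psi_j$.

On $V_d$ we also have $\hat S_{\bar\alpha}^\top\tilde\iota=\iota S_{\bar\alpha}^*$. For $u\in V_j^\alpha$, equations (6) and (14) therefore give
$$\Psi S_\alpha u=A_\alpha\iota u-\iota S_{\bar\alpha}^*u-\hat S_\alpha\iota u=\hat S_{\bar\alpha}^\top\Psi u+\mathcal E_\alpha\iota u .$$
Now use (12) and $\sum_\alpha\hat S_\alpha\hat S_\alpha^\top\preceq I$. As long as $\zeta_{j-1}\le1$, we obtain
$$\psi_j\le\upsilon+\psi_{j-1}+2\upsilon(1+\zeta_{j-1})\le\psi_{j-1}+5\upsilon .$$
By induction, $\psi_j\le5(j+1)\upsilon$ and $\zeta_j\le5d_0^2\upsilon$. The assumption on $h$ makes the last bound at most $\zeta<1$. ∎

## E Proofs of Lemma 3.3 and Theorem 3.2

### E.1 Proof of Lemma 3.3

Let
$$P=[A_1-A_1(0),\dots,A_k-A_k(0),B],\qquad Q=[(A_1-A_1(0))^\top,\dots,(A_k-A_k(0))^\top,C^\top].$$
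We have $X_\emptyset=P\hat X_\emptyset$ and $X_{aw}=A_a(0)X_w+P\hat X_{aw}$, and similarly for $Y$. Iterating shows that (7) holds for the actual network, with $(A(0),P,Q)$ in place of $(Z,\mathsf P,\mathsf Q)$. By (4), so does (8). Induction on $t$ and (6) now give
$$\iota\mathsf P=P,\qquad\iota\mathsf Q=Q,\qquad\iota\mathsf X_w=X_w,\qquad\iota\mathsf Y_w=Y_w.$$

Apply Lemma A.1(3) with $\gamma=1/T$ to the last expressions in (8). The maximum of the two weighted norms grows in one step by a factor of at most
$$1+\eta e\sum_{r=0}^T(r+1)\Big(\sum_{|z|=r}\|M_z\|_F^2\Big)^{1/2}\le1+\eta e\,(T+1)^{3/2}\|M\|\le\exp(\kappa\eta\|M\|/T).$$
Initially it is at most $\sigma\sqrt{n+m}$. ∎

### E.2 Proof of Theorem 3.2

Dividing $\ell$ by $K$ and multiplying $\eta$ by $K$, we may assume that $K=1$. Then $\|\nabla\ell\|^2\le2\ell$, and $\sqrt{2\ell}$ is $1$-Lipschitz.

**Constants.** Let $c_*$ be a large absolute constant, and set
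$$b=c_*\rho^3,\qquad\beta=b^{T+1},\qquad\varepsilon=\beta^{-c_*}.$$
We write $x\lesssim y$ if $x\le\beta^{c'}y$ for an absolute constant $c'$ that does not depend on $c_*$. Only finitely many such estimates occur. We can thus choose $c_*$ so that every quantity shown to be $\lesssim\varepsilon$ is at most $1/100$. We then choose the constant $c$ of the theorem large in terms of $c_*$, so that $\eta\le\varepsilon$. Each of $k,m,n,T,|\mathcal W|,\sigma^{\pm1},1/\mu,\ell(0)$ and $c_*$ is $\lesssim1$.

Define
$$N_t=T\ln(1/\varepsilon)+\kappa\sum_{j<t}\eta\|M(j)\|,\qquad\nu_t=3(\sigma^{-2}+N_t+T+1),$$
$$\bar\nu=e^\Gamma\nu_0,\qquad t_*=\Big\lceil\frac{2\bar\nu\ln(1/\varepsilon)}{\eta\mu}\Big\rceil .$$
Then
$$\nu_0\le C_0\big(\sigma^{-2}+c_*\ln(c_*)\,T^2\ln\rho\big),\qquad\bar\nu\le C_0c_*\ln(c_*)\,\rho^4 .$$
For large $c_*$ and $c$, it follows that
$$\bar\nu\lesssim1,\qquad t_*\lesssim1/\eta,\qquad4\rho\sqrt{\bar\nu}\le b/8,\qquad2\bar\nu\le1/\lambda.\tag{15}$$

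**Stability of the memory inequality.** Suppose that a family satisfies $\mathrm{Mem}(\nu)$ with $\nu\lesssim1$. If each member is changed by $\lesssim\varepsilon$ in norm, the new family satisfies $\mathrm{Mem}(1.1\nu)$. Indeed, the square roots of both sides of (3) change by $\lesssim\varepsilon\|x\|$, and the left side is at least $\|x\|^2$. The same conclusion holds after composing with a linear map that distorts norms by a factor $1\pm\varepsilon$.

**The good event.** Let $\mathsf P_a$ and $\mathsf Q_a$ denote block $a$ of $\mathsf P$ and $\mathsf Q$. By (7),
$$\mathsf X_{aw}=Z_a\mathsf X_w+\mathsf P_aX_w,\qquad\mathsf Y_{wa}=Z_a^*\mathsf Y_w+\mathsf Q_aY_w.\tag{16}$$
At each time $t\le t_*$, and in order of increasing $|w|<T$, query the columns of $\mathsf X_w$ with every letter $a$ and those of $\mathsf Y_w$ with every letter $\bar a$. By (8) and (16), each queried vector lies in the span generated so far. Its coefficients depend only on actual vectors that are already known, since $F_w=Y_\emptyset^\top X_w$. This is therefore a query sequence, of length $d\lesssim1/\eta$. Its final space $V$ contains the ranges of all $\mathsf X_w(t)$ and $\mathsf Y_w(t)$ with $t\le t_*$.

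Lemma 3.2 with $\zeta=\varepsilon\ge\eta$ and failure probability $\delta/2$ requires a width that is $\lesssim\eta^{-8}\ln(2/\delta)$. The assumed width suffices. Together with (G1), we obtain an event of probability at least $1-\delta$ on which (1) holds and $\iota$ distorts norms on $V$ by at most a factor $1\pm\varepsilon$. We work on this event. From now on $\iota$ denotes the restriction to $V$, so $\|\iota^*\iota-I\|_2\le3\varepsilon$.

Since $\mathsf Y_\emptyset(0)^*\mathsf X_w(0)=0$, we have $\|F(\theta(0))\|\lesssim\varepsilon$. The Lipschitz property of $\sqrt{2\ell}$ and the inequality $9\sqrt8<26$ give
$$3\kappa\sqrt{8L(0)/\mu}\le\Gamma,\qquad\text{and in particular}\qquad\sqrt{L(0)/\mu}\le\rho.\tag{17}$$

**The induction.** Put $\nu_t'=\nu_t$ for $t\le t_*$ and $\nu'_t=2\bar\nu$ for $t>t_*$. We prove the following for all $t$.

- $I_1(t)$: $\|\theta(t)-\theta(0)\|\le b/8$.
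- $I_2(t)$: if $t\le t_*$, then $\nu_t\le\bar\nu$.
- $I_3(t)$: $\theta(t)$ satisfies $\mathrm{Mem}(\nu'_t)$.

Assume all three at every time $j<t$.

**Proof of $I_1(t)$ and $I_2(t)$.** On the ball of radius $b/4$ around $\theta(0)$, all weight matrices have operator norm at most $b$. So $F$ and its first two derivatives have norm $\lesssim1$ there. The same is true of $\nabla L$ and of its Lipschitz constant. Since $\eta\le\varepsilon$, each step $j<t$ stays in this ball, and
$$L(j+1)\le L(j)-\frac\eta2\|\nabla L(j)\|^2\le\Big(1-\frac{\eta\mu}{\nu'_j}\Big)L(j).\tag{18}$$
The second inequality uses Theorem 3.1.

If $L(j)>0$, then (18) gives $\sqrt{L(j)}-\sqrt{L(j+1)}\ge\eta\|\nabla L(j)\|^2/(4\sqrt{L(j)})$. Using (5) in two ways, we obtain
$$\sqrt{L(j)}-\sqrt{L(j+1)}\ \ge\ \sqrt{\frac\mu8}\,\max\Big\{\frac{\eta\|\nabla L(j)\|}{\sqrt{\nu'_j}},\ \frac{\eta\|M(j)\|}{\nu'_j}\Big\}.\tag{19}$$
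This also holds when $L(j)=0$, because then $E(j)=0$. Summing the first bound and using $\nu'_j\le2\bar\nu$ gives
$$\sum_{j=t_0}^{t-1}\eta\|\nabla L(j)\|\le4\sqrt{\bar\nu L(t_0)/\mu}\qquad(t_0\le t).\tag{20}$$
With $t_0=0$, equations (15) and (17) yield $I_1(t)$.

For $t\le t_*$, the second bound in (19) and (17) give
$$\ln\frac{\nu_t}{\nu_0}\le\sum_{j<t}\frac{\nu_{j+1}-\nu_j}{\nu_j}=3\kappa\sum_{j<t}\frac{\eta\|M(j)\|}{\nu_j}\le3\kappa\sqrt{8L(0)/\mu}\le\Gamma .$$
This is $I_2(t)$.

**Proof of $I_3(t)$ for $t\le t_*$.** At all times up to $t$, the norms $\|\mathsf X_w\|_F$, $\|\mathsf Y_w\|_F$ and $\|E\|$ are $\lesssim1$. Since $\|E\|\le\|M\|$, we also have
$$\sum_{j<t}\eta\|E(j)\|\le N_t\lesssim1.\tag{21}$$

*(a) A network on $\mathcal H$.* At each time define
$$G_a=\sum_{u,v}\mathsf Y_uE_{uav}\mathsf X_v^*,\qquad G_B=\sum_w\mathsf Y_wE_w,\qquad G_C=\sum_wE_w\mathsf X_w^* .$$
For $j\le t$, put
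$$\Delta_a(j)=-\eta\sum_{l<j}G_a(l),\qquad\mathsf A_a=Z_a+\Delta_a,\qquad\mathsf B=\mathsf X_\emptyset,\qquad\mathsf C=\mathsf Y_\emptyset^* .$$
This network starts at $\theta^\circ$. By (8), its increments are $-\eta(G_a,G_B,G_C)$.

The operators $\Delta_a$ map $V$ to $V$ and vanish on $V^\perp$. By (8) and Lemma 3.3,
$$\mathsf P_a=\Delta_a\iota^*,\qquad\mathsf Q_a=\Delta_a^*\iota^*,\qquad\iota\Delta_a\iota^*=A_a-A_a(0).$$
Hence $\|\Delta_a\|_2\le b/2$, and $\mathsf A_a,\mathsf B,\mathsf C$ have norm at most $b$. By (16), $\mathsf A_a\mathsf X_w-\mathsf X_{aw}=\Delta_a(I-\iota^*\iota)\mathsf X_w$, and similarly for $\mathsf Y$. Therefore, for $|w|<T$,
$$\|\mathsf A_a\mathsf X_w-\mathsf X_{aw}\|_F\lesssim\varepsilon,\qquad\|\mathsf A_a^*\mathsf Y_w-\mathsf Y_{wa}\|_F\lesssim\varepsilon.\tag{22}$$

*(b) Drift of its imbalance.* In one step, the imbalance changes by $-\eta(\Xi+\Xi^*)$ plus a term of nuclear norm $\lesssim\eta^2\|E\|^2$, where
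$$\Xi=\Big(\sum_aG_a\mathsf A_a^*+G_B\mathsf B^*\Big)-\Big(\sum_a\mathsf A_a^*G_a+\mathsf C^*G_C\Big).$$
By (22), each bracket equals $\sum_{u,v}\mathsf Y_uE_{uv}\mathsf X_v^*$, up to an error of nuclear norm $\lesssim\varepsilon\|E\|$. Summing over time and using (21), we get
$$\|D(\mathsf A(t),\mathsf B(t),\mathsf C(t))-D(\theta^\circ)\|_*\lesssim\varepsilon.\tag{23}$$

*(c) Truncation.* Let $N=\lceil N_t\rceil$. For $j\le t$, Lemma 3.3, equation (7) and Lemma A.1(3) give $\|e^{\Lambda/T}\mathsf X_w(j)\|_F\lesssim\varepsilon e^{N_t/T}$. The same bound holds for $\mathsf Y_w(j)$. Thus
$$\|(I-\Pi_N)\mathsf X_w(j)\|_F\lesssim\varepsilon,\qquad\|(I-\Pi_N)\mathsf Y_w(j)\|_F\lesssim\varepsilon.\tag{24}$$
Define the $N$-local network $\theta'$ by
$$A_a'=Z_a+\Pi_N\Delta_a(t)\Pi_N,\qquad B'=\Pi_N\mathsf B(t),\qquad C'=\mathsf C(t)\Pi_N .$$
Its operators have norm at most $b$. By (21), (24) and the definition of $\Delta_a$, they differ from $\mathsf A_a(t),\mathsf B(t),\mathsf C(t)$ by $\lesssim\varepsilon$ in nuclear norm. With (23), this gives $\|D(\theta')-D(\theta^\circ)\|_*\lesssim\varepsilon$. Since $\chi\lesssim1$, Lemma 3.1 applies. So the family $X'_w=A'_wB'$ satisfies $\mathrm{Mem}(2(\sigma^{-2}+N+T))$.

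*(d) Return to finite width.* At time $t$,
$$X'_{aw}-\mathsf X_{aw}=A'_a(X'_w-\mathsf X_w)+(A'_a-\mathsf A_a)\mathsf X_w+(\mathsf A_a\mathsf X_w-\mathsf X_{aw}).$$
The last two terms are $\lesssim\varepsilon$, and so is $X'_\emptyset-\mathsf X_\emptyset$. Iterating multiplies these errors by at most $(T+1)b^T\lesssim1$. Hence $\|X'_w-\mathsf X_w\|_2\lesssim\varepsilon$.

Apply stability twice, first to pass from $X'_w$ to $\mathsf X_w$ and then to pass to $X_w=\iota\mathsf X_w$. The resulting constant is at most $2.42\,(\sigma^{-2}+N+T)\le\nu_t$. This proves $I_3(t)$.

**Proof of $I_3(t)$ for $t>t_*$.** By (18), $I_2$ and the choice of $t_*$, we have $L(t_*)\le\varepsilon^2L(0)$. Then (20) gives $\|\theta(t)-\theta(t_*)\|\lesssim\varepsilon$, and so $\|X_w(t)-X_w(t_*)\|_2\lesssim\varepsilon$. The iterate $\theta(t_*)$ satisfies $\mathrm{Mem}(\bar\nu)$. By stability, $\theta(t)$ satisfies $\mathrm{Mem}(2\bar\nu)$.

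This completes the induction. Since $\nu'_t\le2\bar\nu\le1/\lambda$, every iterate satisfies $\mathrm{Mem}(1/\lambda)$, and (18) gives the stated rate. By (20), the trajectory has finite length. Its limit has zero loss and is therefore a global minimizer. ∎
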